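# The Average-Case Sample Complexity of Black-box Optimization with Noisy PDE Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Black-box objectives often satisfy a partial differential equation (PDE) whose source term is cheap to measure. PINN-BO quantifies such data by an interaction information. We ask how many expensive evaluations this information saves on a typical objective with many local optima. For a Matérn random field on a domain of large volume $V$, observed through a linear or nonlinear PDE at a fixed density of noisy collocation points, we prove that $V^{v+o(1)}$ evaluations are necessary and sufficient to reach the global optimizer. The exponent $v$ is one minus the minimum of an explicit physics-informed loss, and $v=1$ without the PDE. For linear equations $v=e^{-2I_0}$, where $I_0$ is the interaction information of one noiseless evaluation. For nondegenerate superlinear equations, $v$ does not depend on the noise level. For linear equations sampled on a lattice, we also determine the leading constant of the optimal Bayesian regret, and show that the exploration scale of PINN-BO forfeits the entire gain in the exponent.

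## 1 Introduction

Black-box optimization searches for the global optimum of a function whose evaluations are expensive. The task is hardest when the domain is much larger than the correlation length of the function. A domain of volume $V$ then contains about $V$ local optima, and an uninformed method must inspect a large share of them.

In scientific applications, a PDE can supply further information. Phan-Trong et al. [1] formulate the problem
$$\max_{x\in\mathcal D} f(x)\quad\text{s.t.}\quad \mathcal N[f](x)=g(x),$$
which we write as a maximization. Boundary conditions are unknown, and noisy values $\mathbf U$ of $g$ are collected in advance. Their algorithm, PINN-BO, is analyzed as Thompson sampling from a Gaussian process (GP) conditioned on $\mathbf U$. Their regret bound subtracts two terms from the maximum information gain $\gamma_T$. One is the interaction information $I(f;\mathbf Y_T;\mathbf U)=I(f;\mathbf Y_T)-I(f;\mathbf Y_T\mid\mathbf U)$, where $\mathbf Y_T$ denotes the evaluations. The other is
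$$I_0=\frac12\log\frac{\det(\mathbf K_{rr}+\lambda_2\mathbf I)}{\det(\mathbf K_{rr}+\lambda_2\mathbf I-\mathbf K_{ru}\mathbf K_{uu}^{-1}\mathbf K_{ur})}.\tag{1}$$
The blocks are the prior covariances of function values ($u$) and PDE values ($r$), and $\lambda_2$ is the variance of the PDE noise.

In this paper, we ask for the exchange rate between this information and function evaluations. At a fixed collocation density, the subtraction changes $\gamma_T$ by at most a constant factor (Remark 4.12), which suggests a modest saving. We show that the saving is polynomial. Our contributions are:

- We determine the exponent of the number of evaluations needed to reach the global maximizer, for linear and nonlinear PDEs of any order and type. The lower bound holds for every adaptive policy, and Thompson sampling attains it (Theorem 4.9).
- For linear PDEs the exponent is $e^{-2I_0}$. On a cube of side $L$, the cost thus falls from $L^{d}$ to $L^{d\exp(-2I_0)}$.
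- For linear PDEs sampled on a lattice, we find the exact leading constant of the optimal Bayesian regret (Theorem 4.10).
- In the same setting, any diverging exploration scale, including that of PINN-BO, requires $V^{1-o(1)}$ evaluations (Theorem 4.11).

## 2 Related Works

The analysis in [1] follows the information-gain approach of [2, 3], whose bounds become useful once the budget is comparable to the volume. The closest work on smaller budgets is that of Wüthrich, Schölkopf and Krause [4]. For a centered GP on $N$ points, they attain a fraction $\sqrt{\log T/\log N}$ of the expected maximum asymptotically, and they prove optimality for independent values. They do not consider side information. Theorem 4.10 gives their constant when the PDE is absent, and a strictly better, optimal one when it is informative.

Several works use auxiliary data. Huang et al. [5] use paired observations to reduce the noise variance in GP bandits. For regression on a fixed domain, the effect of a PDE on learning rates is studied in [6, 7, 8]. The functional that defines our exponent has the form of the GP collocation objective of Chen et al. [9]. To our knowledge, it has not been connected to the query complexity of optimization.

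We also use classical ideas. A high peak of a Gaussian field has the shape of the covariance function [10]. For independent pairs, ranking candidates by a correlated proxy is the subject of concomitants of order statistics [11], and searching in order of posterior probability is guessing with side information [12]. These models suggest the linear formula. In our problem the candidates are dependent, each evaluation changes the posterior elsewhere, and a nonlinear PDE makes that posterior non-Gaussian.

## 3 Proposed Method

Let $\mathcal D=[0,L]^d$, $V=L^d$ and $b=\sqrt{2\log V}$. Limits are taken as the integer $L\to\infty$ with all other parameters fixed. We write "whp" for "with probability tending to one", and $B_R=B(0,R)$ for the open ball.

The objective $f$ is a centered stationary Gaussian field with covariance $k$ and reproducing kernel Hilbert space $(\mathcal H,\|\cdot\|)$. Given a collocation set $Z\subset\mathbb R^d$, the data $\mathbf U$ consist of $Z$ and
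$$u_z=\mathcal N[f](z)+\eta_z,\qquad z\in Z\cap\mathcal D.$$
A policy sees $\mathbf U$, chooses $x_t\in\mathcal D$ adaptively, and observes $y_t=f(x_t)+\epsilon_t$. The noises are independent centered Gaussians, with variance $\lambda_1\ge0$ for $\epsilon_t$ and $\lambda_2>0$ for $\eta_z$. Let $\mathcal F_t$ be generated by $\mathbf U$ and the first $t$ queries and answers. With $x^*$ the maximizer of $f$ on $\mathcal D$, we study
$$\tau=\min\{t:|x_t-x^*|\le1\},\qquad R_T=\sum_{t\le T}\big(f(x^*)-f(x_t)\big).$$

> **Algorithm 1: Thompson sampling with PDE data**
>
> For $t=1,2,\dots$:
> 1. Draw $\tilde f_t$ from the posterior of $f$ given $\mathcal F_{t-1}$.
> 2. Query $x_t=\arg\max_{\mathcal D}\tilde f_t$ and observe $y_t$.

For linear $\mathcal N$, this is the sampling rule analyzed in [1] with its exploration scale set to one.

The PDE data point to candidates through a local physics-informed loss. With $Z_x=Z\cap\mathcal D\cap B(x,R)$, put
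$$Q_R(x)=\inf_{h\in\mathcal H}\Big\{\|h\|^2+\frac1{\lambda_2}\sum_{z\in Z_x}\big(u_z-\mathcal N[h](z)\big)^2\Big\}.$$
We will see that the maximizer lies where this minimum is unusually large.

## 4 Theoretical Analysis

We first give the assumptions and key lemmas, and then the theorems. **Complete proofs are in the Appendix.**

**Assumption 4.1.** The kernel $k$ is Matérn with $k(0)=1$ and smoothness $\kappa>m$, where the integer $m\ge1$ bounds the order of $\mathcal N$.

**Assumption 4.2.** We have $\mathcal N[h](z)=F(Jh(z))$, where $Jh=(\partial^\beta h)_{|\beta|\le m}\in\mathbb R^M$ is the jet of $h$ and
$$|F(\mathbf j)-F(\mathbf j')|\le C(1+|\mathbf j|+|\mathbf j'|)^C|\mathbf j-\mathbf j'|.$$
For some $p\ge1$, $t^{-p}F(t\mathbf j)\to F_\infty(\mathbf j)$ locally uniformly as $t\to\infty$. Write $\mathcal N_\infty[h]=F_\infty(Jh)$. If $p>1$, we require $\mathcal N_\infty[k]\ne0$ almost everywhere.

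This covers all linear operators with constant coefficients. For $d\ge2$ it covers every polynomial $F$ whose top-degree part does not annihilate $k$, because $k$ is analytic away from the origin.

**Assumption 4.3.** The set $Z$ is a stationary simple point process of finite intensity, independent of $f$. For some $\rho>0$, almost surely all connected components of $\bigcup_{z\in Z}B(z,\rho)$ are bounded.

One example is the *lattice design*, a uniformly random translate of $a\mathbb Z^d$. Another is a Poisson process, which does not percolate for small $\rho$ [13]. Assumptions 4.1–4.3 hold throughout.

**Definition 4.4.** Let $\Lambda=1/\lambda_2$ if $p=1$ and $\Lambda=\infty$ if $p>1$, with $\infty\cdot0=0$. Put $D_z(h)=\mathcal N_\infty[h](z)-\mathcal N_\infty[k](z)$. The **search exponent** is $v(Z)=1-q(Z)$, where
$$q(Z)=\inf_{h\in\mathcal H}\Big\{\|h\|^2+\Lambda\sum_{z\in Z}D_z(h)^2\Big\}.\tag{2}$$
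We define $q_R(Z)$ by replacing $\Lambda$ with $\min(\Lambda,R)$ and $Z$ with $Z\cap B_R$.

The function $k$ is a peak of height one and costs $\|k\|^2=1$. The number $q$ is the least cost of imitating its PDE data.

**Lemma 4.5.** *For every locally finite $Z$, the infimum in (2) is attained and $q_R\uparrow q$. If $0\notin Z$, then $v(Z)>0$. We have $v(Z)<1$ exactly when $\mathcal N_\infty[k]$ is nonzero somewhere on $Z$. If $\mathcal N$ is linear, then*
$$v(Z-x)=\operatorname{Var}\big(f(x)\mid \mathcal N[f](z)+\eta_z,\ z\in Z\big)=e^{-2I_0(x)},\tag{3}$$
*where $I_0(x)$ is (1) for the single point $x$, in the limit over finite subsets increasing to $Z$.*

The interaction information of one evaluation at $x$ is $\frac12\log\frac{1+\lambda_1}{v(Z-x)+\lambda_1}$, so $I_0(x)$ is its noiseless limit.

Let $\mathcal G=\mathcal D\cap\lceil b^2\rceil^{-1}\mathbb Z^d$, a grid of $V^{1+o(1)}$ points, and let $[x]$ be a grid point nearest to $x$. Set
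$$\bar x=[x^*],\qquad \bar f=f(\bar x+\cdot),\qquad \bar Z=Z-\bar x.$$
Let $W:\mathcal H\to L^2(\mathbb P)$ be the linear isometry with $W(k(\cdot-x))=f(x)$. The next lemma is the version of the classical peak shape that we need.

**Lemma 4.6.** *We have $\mathbb E\max_{\mathcal D}f^2=O(b^2)$, and the following limits hold in probability.*

1. *$f(x^*)/b\to1$ and $\sup_{x\in\mathcal D}|f(x)-f([x])|\to0$.*
2. *$\operatorname{dist}(x^*,\partial\mathcal D)\to\infty$.*
3. *For fixed $R$ and $\varphi\in\mathcal H$, $\|\bar f/b-k\|_{C^m(B_R)}\to0$ and $W(\varphi(\cdot-\bar x))/b\to\varphi(0)$.*

The PDE data alone produce a short list that contains the maximizer.

**Lemma 4.7.** *Fix $R,\alpha>0$ and let $\mathcal C=\{x\in\mathcal G:|Z_x|\le b,\ Q_R(x)\ge(1-\alpha)b^2\}$. Then*
$$\mathbb E|\mathcal C|\le V^{\alpha+o(1)},\qquad \mathbb P\big(1-q_R(\bar Z)<\alpha,\ \bar x\notin\mathcal C\big)\to0.$$

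Adaptive evaluations cannot improve on this list.

**Lemma 4.8.** *For fixed $\alpha,\varepsilon>0$, uniformly over all policies,*
$$\mathbb P\big(v(\bar Z)>\alpha,\ \tau\le V^{\alpha-\varepsilon}\big)\to0.$$

**Proof sketch for Lemma 4.8.** We reveal the whole field except finitely many coordinates supported near a candidate point. Whether the policy ever visits that point is then determined. From the minimizer of (2) we construct a compactly supported perturbation that lowers the peak and still explains its PDE data. For $p>1$ the data must be matched very accurately, and we match them exactly by a nonlinear correction. The perturbed field is $V^{v-o(1)}$ times more likely than the true one. A sum over the visited points finishes the proof.

**Theorem 4.9.** *Let $v^*=v(Z-x^*)$, which has the same law as $v(Z)$. For every $\varepsilon>0$:*

*(a) $\mathbb P(\tau\le V^{v^*-\varepsilon})\to0$ uniformly over all policies, even with noiseless evaluations.*

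*(b) Algorithm 1 satisfies $\mathbb P(\tau\le V^{v^*+\varepsilon})\to1$.*

*In particular, for linear $\mathcal N$ the optimal number of evaluations is $V^{\exp(-2I_0(x^*))+o(1)}$.*

The exponent is random because it depends on where the maximizer falls among the collocation points. Regret is governed by the most favorable position. For linear $\mathcal N$ and the lattice design, put
$$v_0=\min_x v(a\mathbb Z^d-x),\qquad 
\Psi(v,\alpha)=\begin{cases}\sqrt{v\alpha}+\sqrt{(1-v)(1-\alpha)},&\alpha\le v,\\ 1,&\alpha\ge v.\end{cases}$$

**Theorem 4.10.** *For linear $\mathcal N$, the lattice design, and $T=\lfloor V^\alpha\rfloor$ with $0<\alpha<1$,*
$$\inf_{\rm policies}\mathbb E R_T=\big(1-\Psi(v_0,\alpha)+o(1)\big)\,T\sqrt{2\log V}.$$

Finally, consider the scaled rule of [1, 3]. It queries the maximizer of $\mu_{t-1}+\nu_te_t$, where $\mu_{t-1}$ is the posterior mean and $e_t$ is a fresh centered Gaussian field with the posterior covariance.

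**Theorem 4.11.** *Take linear $\mathcal N$ and the lattice design. Suppose that $\nu_t$ is $\mathcal F_{t-1}$-measurable and is bounded below by a deterministic sequence that tends to infinity and does not depend on $L$. Then the scaled rule satisfies $\mathbb P(\tau\le V^{1-\varepsilon})\to0$ for every $\varepsilon>0$.*

**Remark 4.12.** PINN-BO takes $\nu_t^2$ proportional to $2\gamma_t-2I(f;\mathbf Y_t;\mathbf U)+\log(1/\delta)$, with $\lambda_1>0$. This scale, computed from the past queries, satisfies the hypothesis.

Indeed, on a lattice the entries of $\mathbf K_{rr}$ decay exponentially. The map $\Omega h=(\mathcal N[h](z))_{z\in Z\cap\mathcal D}$ is therefore bounded uniformly in $L$, and
$$\operatorname{Var}(W(h)\mid\mathbf U)=\langle h,(\mathbf I+\Omega^*\Omega/\lambda_2)^{-1}h\rangle\ge c\|h\|^2$$
for some $c\in(0,1]$. Since $\log(1+cs)\ge c\log(1+s)$, we obtain $I(f;\mathbf Y_t\mid\mathbf U)\ge cI(f;\mathbf Y_t)$ for any query points. Hence
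$$\gamma_t-I(f;\mathbf Y_t;\mathbf U)\ge c\gamma_t\ge\tfrac c2\log(1+t/\lambda_1).$$
The same variance bound gives $v_0\ge c>0$.

## 5 Examples

### 5.1 Nonlinear Equations

**Allen–Cahn.** For $\mathcal N[f]=\Delta f+f-f^3$ we have $p=3$, and (2) imposes $h=k$ on $Z$. Therefore
$$v(Z)=\operatorname{Var}\big(f(0)\mid f(z),\ z\in Z\big).$$
At any fixed noise level, the PDE data give the same exponent as exact values of the objective at all collocation points.

**Burgers.** For $\mathcal N[f]=\partial_1f+f\partial_2f-c\,\partial_2^2f$ we have $p=2$ and $\mathcal N_\infty[f]=f\partial_2f$. The exponent depends on neither the viscosity nor the noise level.

**Sine-Gordon.** For $\mathcal N[f]=\partial_1^2f-\partial_2^2f+\sin f$ we have $p=1$. The exponent is that of the wave operator.

In all three cases, the operator that determines the exponent differs from the linearization at $f=0$.

### 5.2 Dense Collocation

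**Proposition 5.1.** *As $a\to0$, uniformly in $x$,*
$$v(a\mathbb Z^d-x)\to v_\infty:=1-\inf\{\|h\|^2:\mathcal N_\infty[h]=\mathcal N_\infty[k]\text{ on }\mathbb R^d\}.$$
*We have $v_\infty=0$ for every nonzero linear operator and for the three equations above.*

For these equations and any $\varepsilon>0$, a fixed collocation density makes $V^\varepsilon$ evaluations sufficient, without boundary conditions.

## 6 Conclusion

For a typical multimodal objective, noisy PDE data change the exponent of the sample complexity, and (2) gives the new exponent. In the linear case, interaction information multiplies the dimension by $e^{-2I_0}$. The results are asymptotic in the volume at fixed dimension, and they count evaluations rather than computation. They concern a Matérn prior, under which the source $g$ is random, and they do not address the training of finite networks.

## References

[1] D. Phan-Trong, H. T. Tran, A. Shilton, S. Gupta. PINN-BO: A black-box optimization algorithm using physics-informed neural networks. arXiv:2402.03243, 2024.

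[2] N. Srinivas, A. Krause, S. Kakade, M. Seeger. Gaussian process optimization in the bandit setting: No regret and experimental design. ICML, 2010.

[3] S. R. Chowdhury, A. Gopalan. On kernelized multi-armed bandits. ICML, 2017.

[4] M. Wüthrich, B. Schölkopf, A. Krause. Regret bounds for Gaussian-process optimization in large domains. NeurIPS, 2021.

[5] W. Huang, Q. Feng, R. Zhu, C. Hua. Gaussian process bandits with paired auxiliary observations. arXiv:2610.24737, 2026.

[6] N. Doumèche, F. Bach, G. Biau, C. Boyer. Physics-informed machine learning as a kernel method. arXiv:2402.07514, 2024.

[7] L. Brogat-Motte, J. Bona-Pellissier, G. Meanti, L. Rosasco. Fast learning rates for physics-informed kernel methods. arXiv:2609.18901, 2026.

[8] N. Doumèche. Minimax rates for imperfect physics-informed regression. arXiv:2610.29532, 2026.

[9] Y. Chen, B. Hosseini, H. Owhadi, A. M. Stuart. Solving and learning nonlinear PDEs with Gaussian processes. J. Comput. Phys., 2021.

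[10] G. Lindgren. Local maxima of Gaussian fields. Ark. Mat., 1972.

[11] H. A. David, M. J. O'Connell, S. S. Yang. Distribution and expected value of the rank of a concomitant of an order statistic. Ann. Statist., 1977.

[12] E. Arıkan. An inequality on guessing and its application to sequential decoding. IEEE Trans. Inform. Theory, 1996.

[13] R. Meester, R. Roy. *Continuum Percolation*. Cambridge University Press, 1996.

[14] R. J. Adler, J. E. Taylor. *Random Fields and Geometry*. Springer, 2007.

[15] J. Kim, D. Pollard. Cube root asymptotics. Ann. Statist., 1990.

## Appendix A: Proofs of Theoretical Results

We use the following standard facts.

- The paths of $f$ are $C^m$, and $x^*$ is almost surely unique [15, Lemma 2.6].
- $\mathcal H=H^{\kappa+d/2}(\mathbb R^d)$ with an equivalent norm. Thus $C_c^\infty$ is dense, elements of $\mathcal H$ vanish at infinity, and weakly convergent sequences converge in $C^m$ on compact sets.
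- The derivatives of $k$ up to order $2m$ decay exponentially. In particular, the covariance matrices of $f$ on subsets of translates of a fixed lattice have uniformly bounded operator norm.
- *Borell–TIS* [14, Ch. 2]. A bounded centered Gaussian process with variances at most $s^2$ satisfies $\mathbb P(\sup X>\mathbb E\sup X+y)\le e^{-y^2/(2s^2)}$ for $y>0$.
- *Slepian* [14, Ch. 2]. For centered Gaussian vectors with unit variances, $\mathbb P(\max_iX_i\le y)$ is nondecreasing in the correlations.

### A.1 Proof of Lemma 4.5

Taking $h=k$ gives $q_R\le q\le1$. The $q_R$ increase with $R$. They are measurable in $Z$, since each infimum may be taken over a countable dense set.

Near-minimizers of $q_R$ are bounded, so they have a weak subsequential limit $h$ as $R\to\infty$. Each $D_z$ converges along this subsequence. For every $R'$ we therefore have
$$\|h\|^2+\min(\Lambda,R')\sum_{z\in Z\cap B_{R'}}D_z(h)^2\le\lim_Rq_R.$$
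Letting $R'\to\infty$ shows that $h$ minimizes (2) and that $q_R\uparrow q$.

If $0\notin Z$, take $\varphi\in C_c^\infty$ with $\varphi(0)=1$ that vanishes near $Z$. Then $h=k-s\varphi$ costs $1-2s+s^2\|\varphi\|^2<1$ for small $s>0$. Also, $q=0$ exactly when $h=0$ has zero cost. Since $F_\infty$ is positively homogeneous of degree $p$, this means $\mathcal N_\infty[k]=0$ on $Z$.

For linear $\mathcal N$ and $R\ge\Lambda$, the problem defining $q_R$ is ridge regression with responses $\mathbf K_{ru}$. Its value is $\mathbf K_{ur}(\mathbf K_{rr}+\lambda_2\mathbf I)^{-1}\mathbf K_{ru}$. Hence $1-q_R$ is the posterior variance of $f(0)$ given the data in $B_R$. By the matrix determinant lemma with $\mathbf K_{uu}=1$, it equals $e^{-2I_0}$. Let $R\to\infty$ and translate. ∎

### A.2 Proof of Lemma 4.6

We first prove a technical lemma.

**Lemma A.1.** *Fix $s,C,A>0$ and $\delta\in(0,1)$. For large $n$, every centered Gaussian vector in $\mathbb R^n$ with variances at least $s^2$ and covariance norm at most $C$ satisfies*
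$$\mathbb P\big(\max_iX_i\le(1-\delta)s\sqrt{2\log n}\big)\le n^{-A}.$$

*Proof.* Normalize the coordinates to unit variance. Each row of the correlation matrix has Euclidean norm at most $C'=C/s^2$, so at most $(C'/\theta)^2$ of its entries exceed $\theta$. A greedy selection gives $n'\ge n(\theta/C')^2$ coordinates with pairwise correlations at most $\theta$.

Apply Slepian's inequality with the comparison vector $\sqrt\theta\,G_0+\sqrt{1-\theta}\,G_i$, where the $G_i$ are independent standard Gaussians. The probability in question is at most
$$n^{-\delta^2/(4\theta)}+\mathbb P\Big(\max_{1\le i\le n'}G_i\le\tfrac{1-\delta/2}{\sqrt{1-\theta}}\sqrt{2\log n}\Big).$$
For small $\theta$, the first term is $o(n^{-A})$ and the second is at most $\exp(-n^c)$ for some $c>0$. ∎

*Proof of Lemma 4.6.* Apply Borell–TIS on each of the $V$ unit cubes and take a union bound. This gives the moment bound, and whp $\max_{\mathcal D}|f|\le(1+o(1))b$ and $\max_{\mathcal D}|\nabla f|=O(b)$. Lemma A.1 on the integer points gives the matching lower bound on $f(x^*)$. The mesh of $\mathcal G$ is at most $b^{-2}$, so part 1 follows.

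A boundary strip of fixed width is covered by $O(V^{1-1/d})$ unit cubes. The maximum there is whp at most $(\sqrt{1-1/d}+o(1))b$, which proves part 2.

For fixed $x$, the field $r_x=f(x+\cdot)-f(x)k$ is independent of $f(x)$, and its law does not depend on $x$. Its $C^m(B_R)$ norm has Gaussian tails. Hence
$$\mathbb P\big(\exists x\in\mathcal G:\ f(x)\ge(1-\delta)b,\ \|r_x\|_{C^m(B_R)}>\varepsilon b\big)\le V^{1-(1-\delta)^2-c\varepsilon^2+o(1)},$$
which tends to zero for small $\delta$. With part 1, this gives the first claim of part 3. The same argument applied to $W(\varphi(\cdot-x))-f(x)\varphi(0)$ gives the second. ∎

**Conditioning convention.** Attach a noise $\eta_z$ to every $z\in Z$, and put $\bar\eta_z=\eta_{\bar x+z}$. The marked process $(Z,\eta)$ is stationary and independent of $f$. So $(\bar Z,\bar\eta)$ has the same law and is also independent of $f$.

By dominated convergence, we may therefore prove whp statements with $(\bar Z,\bar\eta)$ held fixed. Passing to subsequences, we may treat finitely many of the limits in Lemma 4.6 as almost sure. By Assumption 4.2,
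$$\mathbf j_L\to\mathbf j\quad\Longrightarrow\quad b^{-p}F(b\,\mathbf j_L)\to F_\infty(\mathbf j).\tag{4}$$

### A.3 Proof of Lemma 4.7

Condition on $Z$ and fix $x$ with $|Z_x|\le b$. Let $(\varphi_i)$ be an orthonormal basis for the span of the representers of the jets at $Z_x$. The function $h=\sum_iW(\varphi_i)\varphi_i$ has the same jets as $f$ on $Z_x$. Thus
$$Q_R(x)\le\sum_iW(\varphi_i)^2+\lambda_2^{-1}\sum_{z\in Z_x}\eta_z^2.$$
The right side is chi-square with $n\le(M+1)b$ degrees of freedom. For $\alpha<1$, the Chernoff bound $\mathbb P(\chi_n^2\ge y)\le b^{n/2}e^{-(1-1/b)y/2}$ gives $\mathbb P(x\in\mathcal C)\le V^{\alpha-1+o(1)}$. Summing over $\mathcal G$ proves the first claim, which is trivial for $\alpha\ge1$.

Now fix $(\bar Z,\bar\eta)$. Eventually $B(\bar x,R)\subset\mathcal D$ and $|Z_{\bar x}|\le b$. It suffices to show that $\liminf Q_R(\bar x)/b^2\ge q_R(\bar Z)$.

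Take a subsequence along which the ratio has a finite limit, and write near-minimizers as $b\,h_L(\cdot-\bar x)$. The $h_L$ are bounded, so we may assume that they converge weakly to some $h$. By (4) and Lemma 4.6,
$$b^{-p}\big(u_{\bar x+z}-\mathcal N[bh_L](z)\big)\to-D_z(h),\qquad z\in\bar Z\cap B_R.$$
In $Q_R(\bar x)/b^2$, the squares of these quantities have weight $b^{2p-2}/\lambda_2$, which is eventually at least $\min(\Lambda,R)$. Weak lower semicontinuity of the norm completes the proof. ∎

### A.4 Proof of Lemma 4.8

Choose a sequence in $C_c^\infty(\mathbb R^d)$ that contains an $\mathcal H$-dense subset of $C_c^\infty(B_R)$ for every integer $R$. Let $E_n$ be the span of its first $n$ members, and let $E=\bigcup_nE_n$. We need the following localization of the minimizer.

**Lemma A.2.** *Let $Z$ be locally finite with the bounded-component property of Assumption 4.3. Let $h$ minimize (2), and let $\delta>0$. There are a finite set $S\subset Z$ and functions $w,\psi_z\in E$, for $z\in S$, such that:*

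- *$\|k-w\|^2\le\|h\|^2+\delta$;*
- *$Jw=J(k-h)$ on $S$, and $Jw=0$ on $Z\setminus S$;*
- *$J\psi_z(z)=Jh(z)$, and $J\psi_z=0$ on $Z\setminus\{z\}$.*

*Proof.* Let $A_R$ be the union of $B_R$ with all components of $\bigcup_zB(z,\rho)$ that meet it. This set is bounded, and each ball $B(z,\rho)$ is either contained in it or disjoint from it. Let $\chi_R$ be its indicator convolved with a fixed mollifier supported in $B_{\rho/2}$.

Near each $z\in Z$, the function $\chi_R$ is identically $0$ or identically $1$. Its derivatives are bounded uniformly in $R$, and $\chi_R=1$ on $B_{R-\rho}$. Multiplication by $\chi_R$ is thus uniformly bounded on $\mathcal H$, and by density it converges strongly to the identity. For large $R$, the function $w^\circ=\chi_R(k-h)$ has the first two properties, with $\delta/2$ and $S=Z\cap A_R$.

Choose an integer $R'$ with $\operatorname{supp}\chi_R\subset B_{R'}$, and put $E'=E\cap C_c^\infty(B_{R'})$. By mollification, $w^\circ$ lies in the closure of $E'$. The map sending a function to its jets on the finite set $Z\cap B_{R'}$ is continuous. It is surjective on $C_c^\infty(B_{R'})$, and hence on the dense subspace $E'$. A linear right inverse with values in $E'$ supplies the $\psi_z$. It also corrects the jets of approximations to $w^\circ$ at a cost that tends to zero, which gives $w$. ∎

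*Proof of Lemma 4.8.*

**Step 1: a local posterior.** Fix $n$. Let $(\varphi_i)$ be an orthonormal basis of $E_n$, with supports in some $B_R$. For $x\in\mathcal G$ put
$$\xi^x=\sum_iW(\varphi_i(\cdot-x))\varphi_i,\qquad f^x=f(x+\cdot)-\xi^x.$$
Then $\xi^x$ is a standard Gaussian vector in $E_n$, independent of $f^x$. Let $\mathcal A_x$ be generated by $f^x$, $\mathbf U$, all evaluation noises, and the random seed of the policy. By Bayes' formula, the conditional density of $\xi^x$ given $\mathcal A_x$ is $\varpi_x=e^{-\mathcal E_x}/\int_{E_n} e^{-\mathcal E_x}$, where
$$\mathcal E_x(\xi)=\frac12\|\xi\|^2+\frac1{2\lambda_2}\sum_{z\in Z_x-x}\big(u_{x+z}-\mathcal N[f^x+\xi](z)\big)^2.$$

**Step 2: counting visits.** Let $T=V^{\alpha-\varepsilon}$, and let $\mathcal V_x$ be the event that some query with $t\le T$ lies in $B(x,R+2)$. All answers before the first such query are determined by $\mathcal A_x$, so $\mathcal V_x\in\mathcal A_x$. Moreover, $\sum_{x\in\mathcal G}\mathbf 1_{\mathcal V_x}\le TV^{o(1)}$, and $\tau\le T$ implies $\mathcal V_{\bar x}$.

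Define
$$\mathcal B_x=\{\|\xi^x\|\le2b,\ \varpi_x(\xi^x)\le V^{-\alpha}\}.$$
Integrating the density gives $\mathbb P(\mathcal B_x\mid\mathcal A_x)\le(4b)^nV^{-\alpha}$. Therefore
$$\mathbb P(\tau\le T,\ \mathcal B_{\bar x})\le\sum_{x\in\mathcal G}\mathbb P(\mathcal V_x\cap\mathcal B_x)\le V^{-\varepsilon+o(1)}.\tag{5}$$

**Step 3: lowering the peak.** Fix $(\bar Z,\bar\eta)$ with $v(\bar Z)>\alpha$. Apply Lemma A.2 to $\bar Z$ with $\delta<v(\bar Z)-\alpha$, and take any $n$ for which $E_n$ contains $w$ and the $\psi_z$. We claim that $\mathcal B_{\bar x}$ holds whp.

Write $\xi=\xi^{\bar x}$ and $\mathcal E=\mathcal E_{\bar x}$. By Lemma 4.6, $\xi/b\to\sum_i\varphi_i(0)\varphi_i$, which is the projection of $k$ onto $E_n$. Hence $\|\xi\|\le2b$ eventually. Also, for any $w_L\to w$ in $E_n$,
$$b^{-2}\big(\|\xi-bw_L\|^2-\|\xi\|^2\big)\to\|w\|^2-2\langle k,w\rangle=\|k-w\|^2-1.\tag{6}$$
We now choose $w_L\to w$ so that
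$$\frac1{\lambda_2b^2}\sum_{z\in\bar Z\cap B_R}\big(\bar\eta_z+\mathcal N[\bar f](z)-\mathcal N[\bar f-bw_L](z)\big)^2\to\Lambda\sum_{z\in S}D_z(h)^2.\tag{7}$$

If $p=1$, take $w_L=w$. Then (7) follows from (4).

If $p>1$, then $D_z(h)=0$ on $\bar Z$. Also $\mathcal N_\infty[k]\neq0$ on $\bar Z$, because a stationary process almost surely avoids a given null set. Take $w_L=w-\sum_{z\in S}s_z\psi_z$. At $z\in S$, the jet of $\bar f-bw_L$ depends on no coefficient other than $s_z$, and it equals $b((1+s_z)Jh(z)+o(1))$. So, uniformly in $|s_z|\le1/2$,
$$b^{-p}\big(\mathcal N[\bar f-bw_L](z)-\mathcal N[\bar f](z)\big)\to\big((1+s_z)^p-1\big)\mathcal N_\infty[k](z).$$
The left side is continuous in $s_z$, and the limit changes sign at zero. By the intermediate value theorem, the left side has a zero $s_z\to0$. With these choices, $\mathcal N[\bar f-bw_L]=\mathcal N[\bar f]$ on all of $\bar Z$, and (7) holds with limit zero.

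**Step 4: comparing densities.** Since $\mathcal E(\xi)\ge\frac12\|\xi\|^2$ and $b^2/2=\log V$, equations (6) and (7) give
$$\mathcal E(\xi-bw_L)-\mathcal E(\xi)\le\big(q(\bar Z)+\delta-1+o(1)\big)\log V.$$
On the unit ball around $\xi-bw_L$, all jets involved are $O(b)$. By Assumption 4.2, $\mathcal E$ is $b^K$-Lipschitz there for some fixed $K$. Integrating over a ball of radius $b^{-K}$ gives
$$\int_{E_n}e^{-\mathcal E}\ge c_nb^{-Kn}e^{-\mathcal E(\xi-bw_L)}.$$
Hence $\varpi_{\bar x}(\xi)\le V^{-v(\bar Z)+\delta+o(1)}\le V^{-\alpha}$ eventually, which proves the claim.

The claim holds for almost every such $(\bar Z,\bar\eta)$ and all sufficiently large $n$. The reverse Fatou lemma and dominated convergence yield
$$\lim_{n\to\infty}\limsup_{L\to\infty}\mathbb P\big(v(\bar Z)>\alpha,\ \mathcal B_{\bar x}^c\big)=0.$$
This event does not depend on the policy. Combining with (5) proves the lemma. ∎

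### A.5 Proof of Theorem 4.9

We first replace $v^*$ by $v(\bar Z)$. Let $\omega(y)=\mathbb E|v(Z-y)-v(Z)|$. By stationarity,
$$\omega(y)=\mathbb E\int_{[0,1]^d}|v(Z-x-y)-v(Z-x)|\,dx.$$
This tends to zero as $y\to0$, by continuity of translation in $L^1_{\rm loc}$ and dominated convergence. Since $Z$ is independent of $f$, we get $\mathbb E|v(\bar Z)-v^*|=\mathbb E\,\omega(\bar x-x^*)\to0$.

**Part (a).** Apply Lemma 4.8 to the finitely many multiples $\alpha$ of $\varepsilon$ in $(0,1]$. This gives $\tau>V^{v(\bar Z)-2\varepsilon}$ whp, and $\varepsilon$ is arbitrary.

**Part (b).** Let $\pi_t(x)=\mathbb P(\bar x=x\mid\mathcal F_t)$. We use the stopping argument behind Ville's inequality. Let $t_x$ be the first time at which $\pi_t(x)<\delta\pi_0(x)$. Then
$$\mathbb P(t_{\bar x}<\infty)=\sum_{x\in\mathcal G}\mathbb E\big[\pi_{t_x}(x);\ t_x<\infty\big]\le\delta.$$
Given $\mathcal F_{t-1}$ and $\bar x$, Algorithm 1 has $[x_t]=\bar x$ with probability $\pi_{t-1}(\bar x)$. For large $L$ this event implies $\tau\le t$. So for every $\theta\in(0,1)$ and integer $T$,
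$$\mathbb P\big(\tau>T,\ \pi_0(\bar x)\ge\theta\big)\le\delta+(1-\delta\theta)^T.$$
The list $\mathcal C$ is $\mathcal F_0$-measurable, so $\mathbb P(\bar x\in\mathcal C,\ \pi_0(\bar x)<\theta)\le\theta\,\mathbb E|\mathcal C|$.

Take $\theta=V^{-\alpha-\varepsilon}$, $\delta=V^{-\varepsilon/2}$ and $T=\lfloor V^{\alpha+2\varepsilon}\rfloor$. Lemma 4.7 gives
$$\mathbb P\big(1-q_R(\bar Z)<\alpha,\ \tau>V^{\alpha+2\varepsilon}\big)\to0.$$
As $R\to\infty$, the events $\{1-q_R<\alpha\}$ increase to $\{v<\alpha\}$, and the law of $\bar Z$ does not depend on $L$. We may therefore replace $1-q_R$ by $v$. Letting $\alpha$ run over the multiples of $\varepsilon$ in $(0,1+\varepsilon]$ gives $\tau\le V^{v(\bar Z)+3\varepsilon}$ whp. ∎

### A.6 Proof of Theorem 4.10

Condition on $Z$, and let $\sigma^2(x)=\operatorname{Var}(f(x)\mid\mathbf U)$. By (3), $\sqrt{v(Z-x)}$ is the $L^2$ distance from $f(x)$ to a fixed subspace, so it is continuous in $x$. It is also periodic.

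At each point, finitely many data bring the variance within $\varepsilon$ of $v(Z-x)$, and the same data do so in a neighborhood. By compactness of the period cell, there is an $R$ such that
$$\sigma^2(x)\ge v(Z-x)\ \text{ for all }x,\qquad \sigma^2(x)\le v(Z-x)+\varepsilon\ \text{ if }B(x,R)\subset\mathcal D.\tag{8}$$
By Lemma 4.6, $R_T/(Tb)$ is bounded in $L^2$ uniformly over policies. It therefore suffices to prove bounds that hold whp.

**Lower bound.** We may assume $\alpha<v_0$, and we take $\varepsilon$ with $\alpha+2\varepsilon<v_0$. Put $\|w\|_Z^2=\|w\|^2+\lambda_2^{-1}\sum_{z\in Z}\mathcal N[w](z)^2$. Substituting $h=k-w$ in (2) and optimizing the scale of $w$ gives
$$v(Z-x)=\sup_{w\neq0}\ w(x)^2/\|w\|_Z^2.$$
By Lemma A.2, the supremum may be taken over $C_c^\infty$. Compactness of the period cell gives a common support radius $R\ge1$. Thus for each $x$ there is $w_x\in C_c^\infty(B(x,R))$ with
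$$\|w_x\|_{Z\cap\mathcal D}=1,\qquad r_x:=w_x(x)\ge\sqrt{v_0-\varepsilon}.$$
Define
$$\zeta_x=W(w_x)-\lambda_2^{-1}\sum_{z\in Z\cap\mathcal D}\eta_z\,\mathcal N[w_x](z).$$
This is a standard Gaussian with $\operatorname{Cov}(\zeta_x,u_z)=0$ and $\operatorname{Cov}(\zeta_x,f(y))=w_x(y)$. It is therefore independent of the data and of $f$ outside $B(x,R)$, jointly. Hence it is independent of the event $\mathcal V_x$ that the policy enters $B(x,R)$ by time $T$.

Write $f(x)=r_x\zeta_x+\sqrt{1-r_x^2}\,\zeta_x'$, with $\zeta_x'$ a standard Gaussian independent of $\zeta_x$. We have $\sum_{x\in\mathcal G}\mathbb P(\mathcal V_x)\le V^{\alpha+o(1)}$. Two union bounds show that whp every $x\in\mathcal G$ for which $\mathcal V_x$ holds satisfies
$$\zeta_x\le\sqrt{\alpha+\varepsilon}\,b,\qquad \zeta_x^2+\zeta_x'^2\le(1+\varepsilon)b^2.$$
On the part of the unit disc where the first coordinate is at most $\sqrt{\alpha+\varepsilon}$, the linear form with coefficients $(r_x,\sqrt{1-r_x^2})$ has maximum
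$$\cos\big(\arccos\sqrt{\alpha+\varepsilon}-\arccos r_x\big)\le\Psi(v_0-\varepsilon,\alpha+\varepsilon).$$
Taking $x=[x_t]$ and using Lemma 4.6, we obtain whp
$$\max_{t\le T}f(x_t)\le\sqrt{1+\varepsilon}\,\Psi(v_0-\varepsilon,\alpha+\varepsilon)\,b+1.$$
Since $f(x^*)/b\to1$, letting $\varepsilon\to0$ gives the lower bound.

**Upper bound.** Fix $0<\alpha'<\min(\alpha,v_0)$. Take a translate of the lattice on which $v(Z-x)=v_0$. Split its $\Theta(V)$ points with $B(x,R)\subset\mathcal D$, for $R$ as in (8), into $\lfloor V^{\alpha'}\rfloor$ groups of nearly equal size. In each group, keep the point with the largest value of $\mu_0=\mathbb E[f\mid\mathbf U]$.

The field $f-\mu_0$ is independent of the data. Its covariance and that of $\mu_0$ are both dominated by the covariance of $f$. By (8), Lemma A.1 with large $A$, and a union bound, whp every kept point has
$$\mu_0\ge(1-\varepsilon)\sqrt{(1-v_0-\varepsilon)(1-\alpha')}\,b.$$
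If $v_0=1$, then $\mu_0=0$ and this step is not needed. Applying Lemma A.1 conditionally on $\mathbf U$, whp some kept point also has
$$f-\mu_0\ge(1-\varepsilon)\sqrt{v_0\alpha'}\,b.$$

Evaluate each kept point $\lceil b\rceil$ times, which takes $o(T)$ rounds. Whp all the sample means have error $O(\sqrt b)$. Play the point with the best sample mean in the remaining rounds. Letting $\varepsilon\to0$ and $\alpha'\to\min(\alpha,v_0)$ gives the upper bound. ∎

### A.7 Proof of Theorem 4.11

By Theorem 4.9(a) and $v_0>0$, whp $\tau>V^{v_0/2}$. It remains to treat the rounds $V^{v_0/2}<t\le V^{1-\varepsilon}$, on which $\nu_t\to\infty$ uniformly. Let $v_1=\max_xv(Z-x)$, and fix a small $\delta>0$.

We have $\sup_{\mathcal D}|\mu_t|\le\mathbb E[\max_{\mathcal D}|f|\mid\mathcal F_t]$. By Doob's maximal inequality, this is at most $Kb$ for all $t$, outside an event of probability $O(1/K)$. On the complement, for large $L$, a query in $B^*=\{x:|x-x^*|\le1\}$ at round $t$ implies
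$$\sup_{B^*}e_t\ \ge\ \max_{\mathcal D}e_t-2Kb/\nu_t\ \ge\ \max_{\mathcal D}e_t-\delta\sqrt{v_1}\,b.\tag{9}$$
We bound the two suprema conditionally on $f$ and $\mathcal F_{t-1}$.

**The global maximum.** Take the $\Theta(V)$ points in $\mathcal D$ of a lattice translate on which $v(Z-x)=v_1$. The evaluations reduce their covariance matrix by a positive semidefinite matrix of rank less than $t$ and bounded norm. Its trace is $o(V)$, so by (8) at least half of the points retain variance at least $(1-\delta)^2v_1$. Lemma A.1 gives $\max_{\mathcal D}e_t\ge(1-3\delta)\sqrt{v_1}\,b$, except with probability at most $V^{-2}$.

**The maximum near $x^*$.** By (8) and Lemma 4.6, whp $\sigma^2\le(1+\delta)^2v_1$ on $B^*$. This event does not depend on $t$, and on it the same bound holds for the variance of every $e_t$. The covariance of $e_t$ is dominated by $k$, so $f$ has the law of $e_t$ plus an independent centered field. By Jensen's inequality, $\mathbb E\sup_{B^*}e_t=O(1)$. Borell–TIS then gives
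$$\mathbb P\Big(\sup_{B^*}e_t\ge(1-4\delta)\sqrt{v_1}\,b\Big)\le V^{-(1-4\delta)^2/(1+\delta)^2+o(1)}.$$

For small $\delta$, both exceptional probabilities are $o(V^{\varepsilon-1})$. By a union bound, whp $\sup_{B^*}e_t<\max_{\mathcal D}e_t-\delta\sqrt{v_1}\,b$ in every round considered, which rules out (9). Finally, let $K\to\infty$. ∎

### A.8 Proof of Proposition 5.1

Any $h$ admissible for $v_\infty$ has zero penalty in (2), so $v\ge v_\infty$.

Conversely, take $a\to0$ with arbitrary shifts, and let $h_a$ minimize (2). Then $\|h_a\|\le1$ and $\sum_zD_z(h_a)^2\le\lambda_2$. Every subsequence has a further subsequence that converges weakly, and locally in $C^m$, to some $h$. If $D_y(h)\ne0$ at some $y$, then $|D_z(h_a)|$ is eventually bounded below on a fixed ball around $y$. The number of lattice points in that ball diverges, which contradicts the bound on the sum. So $h$ is admissible, and $\liminf q\ge\|h\|^2\ge1-v_\infty$ along this subsequence. This proves the limit.

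For a nonzero linear operator, $\mathcal N[h-k]=0$ forces the Fourier transform of $h-k\in L^2$ to vanish outside the zero set of a nonzero polynomial. Hence $h=k$. This also covers sine-Gordon. For Allen–Cahn, $h^3=k^3$ gives $h=k$. For Burgers, $\partial_2(h^2-k^2)=0$ and decay at infinity give $h^2=k^2$, so $h=\pm k$ because $k>0$. In each case $\|h\|=1$, and thus $v_\infty=0$. ∎
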